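\documentclass[pre,onecolumn,letterpaper]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\erfc}{\operatorname{erfc}}

\begin{document}

\title{Feedback Iterations for Parallel Tempering: Stability and the Optimal Acceptance Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In feedback-optimized parallel tempering the temperatures are moved repeatedly in order to make the flow distribution linear in the node number. We determine when this iteration converges, within the hopping description of a replica and in the absence of statistical errors. Two published versions weight an interval by the change of the flow distribution across it, or by the square root of that change. For large systems that relax quickly at each node and have no zeros of the partition function near the temperature range, the fixed point of the first version attracts at acceptance rates above $0.234$ and repels below. This threshold is exactly the rate that minimizes the round-trip time. At the same rate the limiting multiplier of the second version vanishes, and that version remains stable down to $0.070$. For these systems we also give explicit domains of attraction, and a rule that converges from every initial ladder when the number of nodes grows as the square root of the size. Finally, we prove two failures. For a Gaussian density of states both published versions have an attracting cycle with exponentially long round trips. In a double Gaussian model of a first-order transition every fixed rule of this type can be unstable.
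\end{abstract}

\maketitle

\section{Introduction}

The efficiency of parallel tempering (PT) \cite{HN} depends on how many temperatures are used and where they are placed. Both questions have well-known answers. For large systems the number should be chosen so that about 23\% of the exchanges are accepted \cite{Kone,NH2,ARR}. The positions are often found by feedback \cite{THT,KTHT,TTH}. One measures which fraction of the replicas at each node came most recently from a given end of the ladder, moves nodes to where this flow distribution changes most, and repeats.

Nadler and Hansmann \cite{NH1} described the motion of a replica as a hopping process. They showed that in this description a linear flow distribution is equivalent to constant hopping probabilities. They also restated the feedback step as a piecewise linear inversion of the flow distribution. Their analysis identifies the fixed point of the iteration. Here we ask whether the iteration finds that fixed point, and in particular whether it does so when the number of replicas is optimal.

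To our knowledge the evidence on convergence is only numerical. Katzgraber et al.\ \cite{KTHT} needed few steps. Hamze et al.\ \cite{Hamze} added damping and a lower limit on the exchange rates to make the method robust, and Rozada et al.\ \cite{Rozada} found it prone to divergence. Convergence has been proved for a different kind of tuning, stochastic approximation with decreasing step sizes and one free end of the ladder \cite{MMV}. The closest mathematical results concern de Boor's algorithm for equidistributing a mesh \cite{deBoor,Pryce,Xu}, which has the same form as the feedback step. There, however, the weight of a short interval is proportional to its width. In PT the weight depends on the width nonlinearly, however large the system is, and this dependence decides stability.

We will see that the step of Ref.~\cite{NH1} differs from that of Ref.~\cite{KTHT}. In the hopping description of large, quickly relaxing systems without a phase transition, the former loses stability exactly at the optimal number of replicas, where the latter converges fastest.

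The next section defines the iteration. The third section treats its local stability and the fourth its behavior far from the fixed point. We end with a discussion of the scope of the results. Two technical estimates are proved in the appendices.

\section{Feedback Iteration}

Let $x$ be the control parameter, for example the temperature or its inverse $\beta$. A {\it ladder} is a list of nodes $x_0<\dots<x_N$ whose ends are those of a fixed interval $I$. A replica hops between nodes $j$ and $j+1$, in either direction, with a probability proportional to $W_j=W(x_j,x_{j+1})$. The flow distribution $f$, with $f_0=0$ and $f_N=1$, and the mean round-trip time $\tau$ are then given by \cite{NH1}
\begin{equation}
f_{j+1}-f_j=\frac{1/W_j}{\sum_i 1/W_i}\;,\qquad
\tau=(N+1)\sum_{j=0}^{N-1}\frac1{W_j}\;.
\label{hop}
\end{equation}
Time is counted so that every pair of nodes is tried at a fixed rate. We take Eq.~(\ref{hop}) as our model throughout. A ladder is {\it balanced} if all $W_j$ are equal.

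A {\it rule} is a continuously differentiable function $M:(0,1)\to(0,\infty)$ with $M'<0$. One feedback step spreads the weight $m_j=M(W_j)$ uniformly over interval $j$ and cuts $I$ into $N$ parts of equal weight. To write this out, put
\begin{equation}
\bar m=\frac1N\sum_j m_j\;,\qquad \mu_j=\ln m_j\;,\qquad u_j=\mu_j-\ln\bar m\;,
\end{equation}
and let $X(t)$ be the piecewise linear function with $X(j)=x_j$. The new nodes are
\begin{equation}
x_k'=X(t_k)\;,\qquad \int_0^{t_k}e^{u_{\lfloor t\rfloor}}\,dt=k\;.
\label{step}
\end{equation}
A prime on a quantity belonging to a ladder will denote its value after one step. The fixed points are exactly the balanced ladders, and we measure the imbalance by the {\it spread}
\begin{equation}
s=\max_j\mu_j-\min_j\mu_j\;.
\end{equation}

Four rules are of interest.
\begin{itemize}
\item The {\it linear rule}, $M=1/W$, inverts the interpolated flow distribution. This is the step of Ref.~\cite{NH1}.
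\item The {\it square root rule}, $M=W^{-1/2}$, is the step of Ref.~\cite{KTHT}. There the new density of nodes is proportional to $\sqrt{(df/dx)/\Delta x}$. With $df/dx$ taken as a difference quotient, interval $j$ receives the weight $\sqrt{f_{j+1}-f_j}$.
\item The {\it rejection rule}, $M=1-W$, is that of Syed et al.\ \cite{Syed}, except that we interpolate linearly.
\item The {\it length rule}, $M=2\erfc^{-1}(W)$, estimates the thermodynamic length of an interval. Equal spacing in that length is a standard aim \cite{Shenfeld}.
\end{itemize}
All four can be run on flow data, since $W_j=(N+1)/[\tau\,(f_{j+1}-f_j)]$.

Let the nodes of a balanced ladder be displaced by small amounts $d_k$, with $d_0=d_N=0$. Then $t_k-k=-\sum_{j<k}u_j$ to first order, and so
\begin{equation}
d_k'=d_k-\Delta_k^\pm\sum_{j<k}u_j+o(\|d\|)\;.
\label{lin}
\end{equation}
Here $\|d\|=\max_k|d_k|$, and $\Delta^\pm_k$ is the width of the interval into which node $k$ moves.

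The simplest example is a Gaussian density of states with $x=\beta$ and fast relaxation at each node. In that case $W=\erfc(\ell/2)$, where the length $\ell$ is the width of the interval multiplied by the standard deviation of the energy. Balanced intervals have a common width $\Delta$. In terms of the {\it gain} $\gamma=d\ln m/d\ln\ell$ we have $u_j=\gamma\,(d_{j+1}-d_j)/\Delta$ to first order. The sum in Eq.~(\ref{lin}) telescopes, and for every $N\ge2$
\begin{equation}
d'=(1-\gamma)\,d+o(\|d\|)\;.
\label{gauss}
\end{equation}
Thus a gain of one removes the error, while a gain above two overcorrects so much that the error grows.

In general the balanced intervals are unequal. The map (\ref{lin}) is then not differentiable, and the sum, which has up to $N$ terms, does not telescope. We treat this case for a large system size $V$, when the natural width of an interval is $\epsilon=V^{-1/2}$.

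{\it Scaling assumption.} The function $W=W_V(x,y)\in(0,1)$ is defined for $x<y$ in a neighborhood of $I$. It is continuously differentiable and nonincreasing in $y$. As $V\to\infty$,
\begin{equation}
W_V(x,x+\epsilon h)\to w(x,h)\;,
\label{scaling}
\end{equation}
together with the first derivatives in $x$ and $h$, uniformly on compact subsets of $I\times(0,\infty)$. The limit satisfies $0<w<1$ and $\partial_hw<0$. For some $w_0>0$, the equation $w(x,h)=a$ has a solution $h_a(x)$ for all $x\in I$ and $0<a<w_0$.

The form of $w$ is left open, so it may include a temperature-dependent slowing down. We define
\begin{equation}
\kappa_a(x)=-\left.\frac{\partial\ln w}{\partial\ln h}\right|_{h=h_a(x)}\;,\qquad
\gamma_a(x)=-\frac{aM'(a)}{M(a)}\,\kappa_a(x)>0\;.
\end{equation}
The gain is $\gamma_a=\kappa_a$ for the linear rule and $\gamma_a=\kappa_a/2$ for the square root rule.

\section{Local Stability}

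\subsection{The stability criterion}

Fix a rule and a compact interval ${\cal A}\subset(0,w_0)$, and call a ladder {\it admissible} if all $W_j$ lie in ${\cal A}$. The symbols $O(\cdot)$ and $o(1)$ will refer to $V\to\infty$ and are uniform over admissible ladders. By Eq.~(\ref{scaling}) and monotonicity, the scaled widths $h_j=(x_{j+1}-x_j)/\epsilon$ of such a ladder are bounded above and away from zero. In particular $N$ is of order $1/\epsilon$.

Let $H(x)$ be the scaled width of the interval that starts at $x$ and has exactly the mean weight,
\begin{equation}
M\big[W_V(x,x+\epsilon H(x))\big]=\bar m\;.
\label{H}
\end{equation}
We compare both the old and the new widths with this one function,
\begin{equation}
h_j=H(x_j)\,e^{z_j}\;,\qquad h_k'=H(x_k')\,e^{z_k'}\;.
\end{equation}
Let $T_{kj}$ be the share of the weight of new interval $k$ that comes from old interval $j$. It equals $e^{u_j}$ times the length of $[t_k,t_{k+1}]\cap[j,j+1]$, so that
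\begin{equation}
\sum_jT_{kj}=1\;,\qquad \sum_kT_{kj}=e^{u_j}\;.
\label{T}
\end{equation}
In Appendix~\ref{appA} we prove that $z_j$ and $z'_k$ are $O(s)$, that $x_k'-x_k=O(s)$, and that
\begin{equation}
e^{z_k'}=\sum_jT_{kj}\,e^{z_j-u_j}+o(1)\,s\;.
\label{key}
\end{equation}
Only nodes with $x_j-x_k'=O(\epsilon)$ enter the sum. Since the error in Eq.~(\ref{key}) is small compared with the current spread, the equation can be used for infinitely many steps at fixed $V$.

Suppose now that all $W_j$ are within $\delta$ of $a$. Then $s=O(\delta)$, and all scaled widths involved are within $O(\delta)+o(1)$ of $h_a$. By the mean value theorem $u_j$ is $z_j$ times a factor close to $\gamma_a(x_j)$. Likewise $v_k=\mu_k'-\ln\bar m$ is $z_k'$ times a factor close to $\gamma_a(x_k')$. Expanding the exponentials in Eq.~(\ref{key}) gives
\begin{equation}
\Big|\,v_k-[1-\gamma_a(x_k')]\sum_jT_{kj}u_j\Big|\le\eta\,s\;,
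\label{local}
\end{equation}
where $\eta$ can be made arbitrarily small by taking $\delta$ small and $V$ large. We denote the minimum and maximum of $\gamma_a$ on $I$ by $\gamma_-$ and $\gamma_+$.

Consider first $\gamma_+<2$, so that $\theta_0=\max_x|1-\gamma_a(x)|<1$. Subtract from the $\mu_j$ their arithmetic mean, and let $p$ be the maximum modulus and $q$ the root mean square of the result. These centered values differ from the $u_j$ by $O(p^2)$, and $p\le s\le2p$. By Eq.~(\ref{T}) and Jensen's inequality, $T$ does not increase a maximum modulus and multiplies a root mean square by at most $e^{s/2}$. Hence, with a new constant $\eta<1$ that is still arbitrarily small,
\[
{\rm rms}(v)\le\theta_0q+\eta p\;,\qquad \max_k|v_k|\le(\theta_0+\eta)\,p\;.
\]
Centering $v$ gives $q'\le{\rm rms}(v)$ and $p'\le\max|v_k|+{\rm rms}(v)$. Therefore
\begin{equation}
q'+\sqrt\eta\,p'\le(\theta_0+3\sqrt\eta\,)\,(q+\sqrt\eta\,p)\;.
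\label{contract}
\end{equation}
Fix $\eta$ so that the factor is below one, and fix a neighborhood of $a$ in which Eq.~(\ref{contract}) holds for all large $V$. The mean of the $\mu_j$ moves by $O(p)$ per step, and these moves are bounded by a geometric series. If the $W_j$ start in a sufficiently smaller neighborhood, they therefore never leave the fixed one. The moves of the nodes are summable too, so the ladders converge.

Before turning to instability we note that balanced ladders with $W_j\to a$ exist. Starting from the left end, one takes steps $x\to x+\epsilon H(x)$ of constant weight, and adjusts that weight by $o(1)$ until a node falls on the right end. For large $V$ such a step increases strictly with $x$ and with the weight. For each $N$ there is thus at most one admissible balanced ladder.

Choose a neighborhood of such a ladder so small that $W_j-a$ and $t_k-k$ are $o(1)$ throughout it. There $T_{kk}=1-o(1)$, and Eq.~(\ref{local}) becomes
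\begin{equation}
v_k=[1-\gamma_a(x_k)]\,u_k+o(1)\,s\;.
\label{diag}
\end{equation}
The largest $u_k$ is nonnegative and the smallest is nonpositive. If $\gamma_->2$, evaluating Eq.~(\ref{diag}) at these two indices gives $s'\ge[\gamma_--1-o(1)]\,s$. The spread then grows geometrically until the ladder leaves the neighborhood.

If only $\gamma_+>2$, we displace the single interior node $k$ that is nearest to a maximum of $\gamma_a$. The two adjacent weights change in opposite directions, so initially $|\mu_k-\mu_{k-1}|=s$. By Eq.~(\ref{diag}), each step multiplies $\mu_k-\mu_{k-1}$ by $1-\gamma_+$ up to an error $o(1)s$, and multiplies $s$ by at most a constant. This can be repeated any fixed number of times if the displacement is small enough. Writing $s_n$ for the spread after $n$ steps, we have proved the following.

{\bf Result 1.} {\it Under the scaling assumption, fix a rule and $0<a<w_0$.

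(i) Let $\gamma_+<2$ and $\max_x|1-\gamma_a(x)|<\theta<1$. There are $\delta,C>0$ such that, for all large $V$, every ladder with $\max_j|W_j-a|\le\delta$ converges to a balanced ladder, and $s_n\le C\theta^ns_0$.

(ii) Let $\gamma_->2$. Balanced ladders with $W_j\to a$ are repelling for large $V$: each has a neighborhood which the iterates of every other ladder in it must leave.

(iii) Let $\gamma_+>2$. For each fixed $n$, balanced ladders with $W_j\to a$ have arbitrarily small perturbations with $s_n\ge[(\gamma_+-1)^n-o(1)]\,s_0$ and $s_0>0$.}

\subsection{The optimal number of replicas}

The common hopping probability $a$ is controlled by the number of nodes. For balanced ladders with $W_j\to a$,
\begin{equation}
\epsilon N\to\nu(a)=\int_I\frac{dx}{h_a(x)}\;,\qquad \frac\tau V\to\frac{\nu(a)^2}{a}\;.
\end{equation}
Let $\langle\cdot\rangle$ be the average over nodes, that is, with density $1/(\nu h_a)$. Since $\partial\ln h_a/\partial\ln a=-1/\kappa_a$, we find
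\begin{equation}
\frac{d\ln\nu}{d\ln a}=\Big\langle\frac1{\kappa_a}\Big\rangle>0\;,\qquad
\frac{d\ln(\nu^2/a)}{d\ln a}=2\Big\langle\frac1{\kappa_a}\Big\rangle-1\;.
\label{opt}
\end{equation}
But $\kappa_a$ is the gain of the linear rule. The same function therefore governs efficiency and stability.

{\bf Result 2.} {\it Under the scaling assumption, suppose that the linear rule satisfies the stability condition $\gamma_+<2$. Then a balanced ladder with fewer replicas has a smaller limit of $\tau/V$. At an interior minimum of that limit, the harmonic mean of the gain over the nodes is exactly two. There either $\gamma_a\equiv2$, or the amplification of Result 1(iii) occurs.}

To obtain numbers we assume fast relaxation at each node, so that $W$ is the equilibrium acceptance probability of a Metropolis exchange \cite{NH1}. We call such a system {\it regular} if, on a fixed complex neighborhood of the range of $\beta$, its partition function is
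\begin{equation}
Z_V(\beta)=e^{V\phi_V(\beta)}\;,
\end{equation}
where the $\phi_V$ are analytic and converge uniformly to a function $\phi$ with $\sigma^2=\phi''>0$ on that range. This is the usual description of a system without a phase transition: the zeros of $Z_V$ stay away from the real interval. The specific heat may vary with temperature, and the energies may be discrete. The control parameter may be any $x$ for which $\beta(x)$ is twice continuously differentiable with nonzero derivative.

In Appendix~\ref{appB} we show that the exact acceptance probabilities of a regular system satisfy the scaling assumption, with $w_0=1$ and
\begin{equation}
w=\erfc(\ell/2)\;,\qquad \ell=\sigma\,|d\beta/dx|\,h\;.
\label{erfc}
\end{equation}
Consequently $\kappa_a$ does not depend on $x$. It equals
\begin{equation}
\kappa(\ell)=\frac{\ell\,e^{-\ell^2/4}}{\sqrt\pi\,\erfc(\ell/2)}\qquad\hbox{at}\quad a=\erfc(\ell/2)\;.
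\end{equation}
This function increases strictly from $0$ to $\infty$, because the Gaussian hazard rate increases. Let $a_c$ be the acceptance rate at which $\kappa=c$. The values $c=1,2,4$ are taken at $\ell\approx1.063,\ 1.684,\ 2.562$, which gives
\begin{equation}
a_1\approx0.452\;,\qquad a_2\approx0.234\;,\qquad a_4\approx0.070\;.
\end{equation}
By Eq.~(\ref{opt}), $a_2$ is the unique optimal rate, in agreement with Refs.~\cite{Kone,NH2,ARR}. The length rule has gain one. The rejection rule has a gain between zero and one, since ${\rm erf}(\ell/2)$ is strictly concave and vanishes at zero. Result 1 now takes the following form.

{\bf Result 3.} {\it Consider balanced ladders of a regular system with acceptance rate tending to $a\in(0,1)$, and let $V$ be large. Under the linear rule they attract if $a>a_2$ and repel if $a<a_2$. Under the square root rule they attract if $a>a_4$ and repel if $a<a_4$, and at $a=a_2$ the rate $\theta$ of Result 1(i) can be taken arbitrarily small. Under the rejection and length rules they attract for every $a$.}

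\subsection{A first-order transition}

Regularity cannot simply be dropped from Result 3. Consider the double Gaussian model of a first-order transition \cite{Challa}. With $x=\beta-\beta_c$ and latent heat $2\lambda V>0$, its partition function is
\begin{equation}
Z=e^{Vx^2/2}\cosh(\lambda Vx)\;.
\label{double}
\end{equation}
The energy is Gaussian with variance $V$ and mean $-Vx\mp\lambda V$, where the lower mean has probability $P_x=1/(1+e^{-2\lambda Vx})$. Equation (\ref{sign}) below gives, for $x<y$ and $G(r)=\erfc(\sqrt V r/2)$,
\begin{eqnarray}
W(x,y)&=&[P_xP_y+(1-P_x)(1-P_y)]\,G(y-x)\nonumber\\
&&+\,P_x(1-P_y)\,G(y-x-2\lambda)+(1-P_x)P_y\,G(y-x+2\lambda)\;.
\end{eqnarray}
Thus $W(x,y)=W(-y,-x)$. If $y/\epsilon$ is bounded below by a positive constant, then $W=P_xG(y-x)$ up to terms that, with their first derivatives, are exponentially small in $\sqrt V$.

Fix $0<a<1/2$. Place a central node at $x=0$, add $\lceil\sqrt V\rceil$ intervals with $W=a$ on its right, and reflect them. The two central intervals have $G=2a+o(1)$. All others have $G=a$ up to exponentially small terms. Every width is therefore of order $\epsilon$.

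Put $A_i=\partial\mu_{i-1}/\partial x_i$ and $B_i=-\partial\mu_i/\partial x_i$. To first order in the displacements,
\begin{equation}
\sum_{j<k}u_j=A_kd_k+\sum_{i=1}^{N-1}(A_i-B_i)\Big({\bf 1}_{i<k}-\frac kN\Big)d_i\;.
\label{stiff}
\end{equation}
At the central node $A_i=B_i$ by symmetry. Both are of order $V$, because $dP_x/dx=\lambda V/2$ there. At every other node $A_i$ and $B_i$ are $O(\sqrt V)$, and except at the two neighbors of the center their difference is exponentially small. The last sum in Eq.~(\ref{stiff}) is thus $O(\sqrt V)\|d\|$.

Suppose that the central displacement is the largest in modulus, and that $\|d\|$ is small enough. By Eq.~(\ref{lin}), one step multiplies the modulus of the central displacement by a factor of order $\sqrt V$, while the other displacements remain $O(\|d\|)$. The central one is then again the largest, and the argument repeats.

{\bf Result 4.} {\it Take the model (\ref{double}) with fast relaxation, any fixed rule, and $0<a<1/2$. For large $V$ the balanced ladder just constructed is unstable. A small displacement of its central node grows by a factor of order $\sqrt V$ per step until the ladder leaves a neighborhood of the fixed point.}

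\section{Global Behavior}

\subsection{Domains of attraction}

We return to regular systems and ask how poor the initial ladder may be. Assign to each interval the length $\ell_j=2\erfc^{-1}(W_j)$. Its weight is then $m(\ell_j)$, where $m(\ell)=M[\erfc(\ell/2)]$. Put
\begin{equation}
g(\ell)=\frac{\ell}{m(\ell)}\;,\qquad \gamma(\ell)=\frac{d\ln m}{d\ln\ell}\;,\qquad
\omega=\ln\frac{\ell_{\max}}{\ell_{\min}}\;.
\end{equation}
On admissible ladders $\omega$ and $s$ agree up to bounded factors.

By Eq.~(\ref{erfc}), the logarithmic derivative of the length with respect to the width is $1+o(1)$. All intervals in Eq.~(\ref{H}) have one common length $\bar\ell$. Hence $\ln(\ell_j/\bar\ell)=z_j+o(1)s$, and likewise for the new intervals. Equation (\ref{key}) becomes
\begin{equation}
\ell_k'=e^{o(1)\omega}\;\bar m\sum_jT_{kj}\,g(\ell_j)\;.
\label{reduced}
\end{equation}
The specific heat has dropped out. Since the sum is an average and $d\ln g/d\ln\ell=1-\gamma$,
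\begin{equation}
\omega'\le\ln\frac{\max_jg(\ell_j)}{\min_jg(\ell_j)}+o(1)\,\omega
\le\Big[\max_{\ell_{\min}\le\ell\le\ell_{\max}}|1-\gamma(\ell)|+o(1)\Big]\,\omega\;.
\label{osc}
\end{equation}
The iteration therefore converges geometrically whenever the lengths stay in a fixed compact interval on which $\gamma<2$. We give three ways to ensure this.

First, let the initial lengths lie in a compact interval $[\ell_-,\ell_+]\subset(0,\infty)$ on which $\gamma<1$. On a slightly larger interval both $g$ and $m$ increase. There $\bar m\,g(\ell_j)$ lies between $m(\ell_{\min})g(\ell_{\min})=\ell_{\min}$ and $m(\ell_{\max})g(\ell_{\max})=\ell_{\max}$. By Eq.~(\ref{reduced}), one step moves each end of the range of $\ln\ell$ outward by at most $o(1)\omega$. As $\omega$ decays geometrically, these moves add up to $o(1)$, and the larger interval is never left.

Second, let $M=W^{-\alpha}$ with $\alpha>0$, so that $\gamma=\alpha\kappa$ increases with $\ell$. For an admissible ladder, and for its image, a Riemann sum gives
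\begin{equation}
\frac1N\sum_j\ell_j=\ell_*+o(1)\;,\qquad \ell_*=\frac{\sqrt V}{N}\int\sigma(\beta)\,d\beta\;.
\label{mean}
\end{equation}
Let the initial lengths lie in $[\ell_-,\ell_+]$, and let $\rho$ be the ratio of the maximum to the minimum of $g$ on that interval. Suppose that $\ell_*\le\Lambda$, where $\gamma(\rho\Lambda)<2$. After one step $\omega\le\ln\rho+o(1)$ by Eq.~(\ref{osc}). Equation (\ref{mean}) then confines the lengths to $[\ell_-/\rho-o(1),\,\rho\Lambda+o(1)]$, where $\gamma<2$. Thus $\omega$ decreases in the next step, and the same confinement holds by induction.

Third, take the length rule and an arbitrary ladder. Appendix~\ref{appB} shows that $\ell_j/h_j$ lies between two positive constants for intervals of any width. The weight per unit of $x$ thus varies over $I$ by a bounded factor, and after one step all widths are of order $1/N$. If $N$ is of order $\sqrt V$, the new ladder is admissible for a fixed ${\cal A}$. Since $g\equiv1$, Eq.~(\ref{osc}) gives $\omega'\le o(1)\omega$, and the range of lengths is controlled as in the first case.

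{\bf Result 5.} {\it Take a regular system and fix $0<\ell_-<\ell_+$. For large $V$ the iteration converges geometrically to a balanced ladder in each of the following cases.

(i) The initial lengths lie in $[\ell_-,\ell_+]$, and $\gamma<1$ on that interval.

(ii) The initial lengths lie in $[\ell_-,\ell_+]$, $M=W^{-\alpha}$, and $\ell_*\le\Lambda$ for a fixed $\Lambda$ with $\alpha\kappa(\rho\Lambda)<2$.

(iii) The length rule is used, $N/\sqrt V$ lies between two fixed positive constants, and the initial ladder is arbitrary. Every step after the first then multiplies the spread by at most a factor that tends to zero as $V\to\infty$.}

Case (i) covers initial acceptance rates in any compact subset of $(a_1,1)$ for the linear rule, of $(a_2,1)$ for the square root rule, and of $(0,1)$ for the rejection rule.

As an example of case (ii), take the square root rule and initial acceptance rates between 4\% and 60\%. The function $g=\ell\sqrt W$ has the values $0.581$ and $0.574$ at the two ends and a single maximum $0.814$ between them, so $\rho<1.42$. We may take $\Lambda=1.78$, since $1.42\times1.78<2.56$. All such ladders converge provided that the final acceptance rate $\erfc(\ell_*/2)$ is at least 21\%. This includes the optimal number of replicas.

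\subsection{An attracting cycle}

For the linear and square root rules some condition on the initial ladder is necessary. Take a Gaussian density of states and $M=W^{-\alpha}$. We measure $\beta$ in units of length, so that $I=[0,L]$ with $L=N\ell_*$. Fix $\alpha$, $\ell_*$ and $K\ge2\ell_*$, and put
\[
c=1-1/N\;,\qquad r_0=C\sqrt{\ln N}\;,\qquad {\cal J}=[r_0,\,L-cr_0]\;.
\]

Suppose that an end interval has length $r\in{\cal J}$ and that all other lengths are at most $K$. Let $\zeta$ be the total weight of the others divided by the weight of the end interval. Since $\erfc(r/2)\le e^{-r^2/4}$,
\begin{equation}
\zeta\le N\,m(K)\,e^{-\alpha r^2/4}\le N^{-5}
\end{equation}
for a suitable $C$ and all large $N$. In particular $\zeta<1/(N-1)$, so all $N-1$ interior nodes move into the end interval, with spacing $r(1+\zeta)/N$. The new ladder has $N-1$ equal intervals and, at the opposite end, one of length
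\begin{equation}
r'=L-c\,r\,(1+\zeta)\;.
\label{cycle}
\end{equation}

For large $N$ we have $r\zeta\le N^{-2}$. Hence $r'\le L-cr_0$, and $r'\ge\ell_*+c^2r_0-N^{-2}\ge r_0$. The equal intervals are shorter than $2\ell_*$, so the new ladder satisfies our supposition again.

From now on $\zeta$ is a function of $r$ alone, with $d\ln\zeta/dr=O(N)$. It follows that $|d(r\zeta)/dr|\le N^{-2}$, and Eq.~(\ref{cycle}) is a contraction of ${\cal J}$ with constant $1-N^{-1}+N^{-2}$. Its fixed point is
\begin{equation}
r=\frac{N}{2N-1}\,L+O(N^{-2})>\frac L2\;.
\end{equation}

{\bf Result 6.} {\it Take a Gaussian density of states, $x=\beta$, and any $\alpha>0$, $\ell_*>0$ and $K\ge2\ell_*$. There is a $C$ such that, for large $N$, the rule $M=W^{-\alpha}$ has an attracting cycle of period two with the following properties. All interior nodes lie alternately in the lower and the upper half of the range, and $\tau\ge\exp(\ell_*^2N^2/16)$. The cycle attracts every ladder that has an end interval with length in ${\cal J}$ and all other lengths at most $K$.}

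An end interval of length $r_0$ has an acceptance rate that is only polynomially small in $N$. Feedback can thus turn a polynomial round-trip time into an exponential one, even when the balanced ladder is stable. Replacing $\alpha$ by a smaller fixed exponent does not remove the cycle.

\section{Summary, Discussion, and Outlook}

Under the scaling assumption, the stability of feedback is governed by the gain, the logarithmic derivative of the weight of an interval with respect to its width. For the linear rule the same quantity decides whether replicas should be added or removed. This is why the rate $0.234$, known as an optimum, appears for regular systems as a stability threshold.

The generalized ensemble case makes the coincidence plausible. There a histogram $n(x)$ and a diffusion coefficient $D(x)$ give $df/dx\propto1/(Dn)$ \cite{THT,NH1}. If $D$ does not depend on $n$, the square root step $n\to\sqrt{n\,df/dx}$ reaches $D^{-1/2}$ at once. The linear step $n\to df/dx$ is its own inverse and oscillates forever. In PT the density of nodes takes the place of $n$, and $D=W(\Delta x)^2$ does depend on it. For a regular system that dependence vanishes to first order where $D$ is largest, which is at the optimal spacing.

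In the regular case the square root rule should therefore be preferred to the linear one. The length rule is safer still, since it converges from every initial ladder. Result 4 shows that at a first-order transition no choice of a fixed function $M$ guarantees stability.

Our results have several limits. They do not cover statistical errors in the flow or the smoothing used to reduce them. They leave the marginal case $\gamma_+=2$ open. When the gain exceeds two on only part of the range, we have proved amplification that is unbounded as $V\to\infty$, but not instability at fixed $V$. Most importantly, we assumed that each hopping probability depends on its two nodes only. Under broken ergodicity the change of the flow distribution across one interval may depend on the whole ladder. It would be interesting to know whether a relation like Eq.~(\ref{opt}) still ties efficiency to stability on the branching networks of Ref.~\cite{NH1}.

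\appendix

\section{One feedback step}
\label{appA}

We prove Eq.~(\ref{key}) for admissible ladders. Write
\[
F_V(x,y)=\ln M\big[W_V(x,x+\epsilon e^y)\big]\;.
\]
On compact sets $F_V$ and its first derivatives converge uniformly to continuous functions, and $\partial_yF_V$ is bounded away from zero for large $V$. Since $\bar m$ lies between the smallest and the largest $m_j$, Eq.~(\ref{H}) has a solution $H$ that is bounded above and away from zero. Its derivative is
\[
\frac{dH}{dx}=-H\,\frac{\partial_xF_V}{\partial_yF_V}\;.
\]
This derivative is bounded, and it varies by $o(1)$ over distances $O(\epsilon)$. Moreover $|u_j|\le s=O(1)$, so the mean value theorem gives $z_j=O(s)$.

By Eq.~(\ref{step}), $e^{-s}\le t_{k+1}-t_k\le e^s$. Consequently
\begin{equation}
t_{k+1}-t_k=1+O(s)\;,\qquad t_k-k=O(Ns)\;,
\label{tk}
\end{equation}
and $x_k'-x_k=O(\epsilon Ns)=O(s)$. Each new interval meets a bounded number of old ones. Its scaled width is
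\begin{equation}
h_k'=\int_{t_k}^{t_{k+1}}H(x_{\lfloor t\rfloor})\,e^{z_{\lfloor t\rfloor}}\,dt
=H(x_k')\sum_jT_{kj}\,e^{z_j-u_j}+R_k\;,
\label{split}
\end{equation}
where
\[
R_k=\int_{t_k}^{t_{k+1}}\big[H(x_{\lfloor t\rfloor})-H(x_k')\big]\,e^{z_{\lfloor t\rfloor}}\,dt\;.
\]

The bracket is $O(\epsilon)$. Replacing $e^{z_{\lfloor t\rfloor}}$ by one, and then the upper limit by $t_k+1$, therefore changes $R_k$ by $O(\epsilon s)$. The new integral is defined because $t_k<N$. With $t_k=j+\vartheta$ and $0\le\vartheta<1$, it equals
\begin{equation}
(1-\vartheta)H(x_j)+\vartheta H(x_{j+1})-H\big[(1-\vartheta)x_j+\vartheta x_{j+1}\big]\;.
\end{equation}
This is the error of a linear interpolation. Its modulus is at most $\vartheta(1-\vartheta)\,\epsilon h_j$ times the oscillation of $dH/dx$ on interval $j$, and that oscillation is $o(1)$.

Finally, $\vartheta(1-\vartheta)$ is at most the distance from $t_k$ to the nearest integer, which is $O(Ns)$ by Eq.~(\ref{tk}). Since $\epsilon N=O(1)$, we obtain $R_k=o(1)s$. Dividing Eq.~(\ref{split}) by $H(x_k')$ gives Eq.~(\ref{key}), and with it $z_k'=O(s)$.

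\section{Acceptance probabilities of regular systems}
\label{appB}

The Gaussian limit of the acceptance probability is well known \cite{Kone,ARR}. We also need the convergence of its derivatives, and bounds that hold for all widths.

Let $\pi_\beta$ be the canonical distribution of the energy. For $\beta_1<\beta_2$ the acceptance probability $W$ is the integral of
\[
\min\big[\pi_{\beta_1}(E_1)\pi_{\beta_2}(E_2),\ \pi_{\beta_1}(E_2)\pi_{\beta_2}(E_1)\big]\;.
\]
The smaller term is the one that assigns the higher energy to the colder node. Hence \cite{Kofke}
\begin{equation}
W=2\,{\rm Prob}(E_2>E_1)+{\rm Prob}(E_2=E_1)
\label{sign}
\end{equation}
for independent energies $E_i$ drawn at $\beta_i$. The energy decreases stochastically with $\beta$, so $W$ does not increase when the interval is enlarged.

Now put $\beta_{1,2}=b\mp\epsilon v/2$. Let $Y$ be the difference of two independent energies at $b$, and let an overbar denote the average at $b$. The same minimum gives the exact factorization
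\begin{equation}
W=Q\,U\;,\qquad Q=\frac{Z_V(b)^2}{Z_V(\beta_1)Z_V(\beta_2)}\;,\qquad
U=\overline{e^{-\epsilon v|Y|/2}}\;.
\end{equation}
By Cauchy's formula all derivatives of $\phi_V$ converge uniformly on a smaller complex neighborhood. Thus
\begin{equation}
-\ln Q=\frac{v^2}4\int_{-1}^1(1-|r|)\,\phi_V''(b+r\epsilon v/2)\,dr\;\to\;\frac{\sigma^2v^2}4\;,
\label{Q}
\end{equation}
together with the first derivatives in $b$ and $v$.

For the second factor we use $\chi(y)=Z_V(b+iy)/Z_V(b)=\overline{e^{-iyE}}$. The Fourier transform of the Cauchy density gives
\begin{equation}
U=\frac2\pi\int_{-\infty}^\infty\frac{v}{v^2+4t^2}\,|\chi(\epsilon t)|^2\,dt\;.
\label{U}
\end{equation}
Let $v$ lie in a compact subset of $(0,\infty)$. For a small fixed $y_0$ and $|t|\le y_0/\epsilon$,
\[
\ln|\chi(\epsilon t)|^2=-2t^2\int_0^1(1-r)\,{\rm Re}\,\phi_V''(b+ir\epsilon t)\,dr\;.
\]
In this range $|\chi|^2$ and its derivative in $b$ are bounded by $C_1(1+t^2)e^{-C_2t^2}$, with positive constants. They converge to $e^{-\sigma^2t^2}$ and its derivative, uniformly in $b$ for bounded $t$. The range $|t|>y_0/\epsilon$ contributes $O(\epsilon)$ to $U$ and to $\partial_vU$, because $|\chi|\le1$. By dominated convergence,
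\begin{equation}
U\to e^{\sigma^2v^2/4}\erfc(\sigma v/2)
\label{Ulim}
\end{equation}
uniformly, and the same holds for the derivative in $v$.

For the derivative in $b$ it remains to bound the outer range. Up to its sign, $\partial_b\chi$ is the covariance of $E$ and $e^{-iyE}$, so $|\partial_b\chi|\le(V\phi_V'')^{1/2}=O(1/\epsilon)$. By the Cauchy--Schwarz inequality, the outer contribution to $\partial_bU$ is therefore at most a constant times
\begin{equation}
\int_{|y|>y_0}\frac{|\chi(y)|}{y^2}\,dy
\le C_3\left[\int\frac{|\chi(y)|^2}{\pi(1+y^2)}\,dy\right]^{1/2}
=C_3\left[\,\overline{e^{-|Y|}}\,\right]^{1/2}.
\end{equation}
For any fixed $v_1$ and large $V$, the last average is at most $U(b,v_1)$. The limit (\ref{Ulim}) tends to zero as $v_1\to\infty$, uniformly in $b$. The outer contribution thus vanishes uniformly, with no further assumption on the energy spectrum.

We conclude that $W\to\erfc(\sigma v/2)$ with its first derivatives in $b$ and $v$. For the interval $[x,x+\epsilon h]$ we have $b\to\beta(x)$ and $v\to|d\beta/dx|\,h$, again with first derivatives. This proves the scaling assumption and Eq.~(\ref{erfc}).

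Finally, consider intervals of any width within the range. By Eq.~(\ref{Q}), $-\ln Q$ lies between two positive multiples of $v^2$. Jensen's inequality gives $0\le-\ln U\le\epsilon v\overline{|Y|}/2=O(v)$. For $v\le1$ it also gives $U(b,v)\le U(b,1)^v$, and $U(b,1)$ is bounded away from one by Eq.~(\ref{Ulim}). Hence $-\ln W$ lies between two positive multiples of $v+v^2$. Likewise $-\ln\erfc(\ell/2)$ lies between two positive multiples of $\ell+\ell^2$. The length $\ell=2\erfc^{-1}(W)$ therefore agrees with $v$, and so with $h$, up to bounded factors, as used in Result 5(iii).

\end{document}
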